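# Ranking Regret and Running Time for Sleeping Experts with Few Awake Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sleeping experts problem when at most $K$ of the $N$ actions are available in each round. Regret $O(\sqrt{TN\log N})$ against the best ranking is attainable in exponential time, and nearly the same regret is attainable in polynomial time when $K=2$. We address every larger constant $K$. For each level $1\le \ell\le N$, we give a two-stage algorithm that runs in time $N^{O(\ell)}$ per round and has regret $\tilde O\big(\sqrt{T\,N(N/\ell)^{K/2-1}}\big)$ against an adaptive adversary. In polynomial time this is $\tilde O(N^{K/4}\sqrt T)$. The algorithm treats each round as a hyperedge and lets hyperedges act as signed transitions between hypervertices. Its analysis rests on a spectral inequality that holds for every growing hypergraph and every sequence of signs. Finally, we show that the exponent is optimal along the whole trade-off, assuming the conjectured hardness of noisy $K$-XOR.

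## 1 Introduction

In many repeated decisions, only a handful of the possible actions can be taken at a given moment. A bettor knows thousands of horses, but each race has a few runners. An advertising system holds a large inventory, but few items are eligible for a given request. A natural strategy is to keep one ranking of all the actions and always take the best available one.

The *sleeping experts* problem of Kleinberg, Niculescu-Mizil and Sharma (2010) asks a learner to compete with such strategies. In round $t$, an adversary reveals a set $S_t\subseteq[N]$ of awake actions. The learner chooses a distribution $p_t$ on $S_t$ and then observes losses $c_t\in[0,1]^{S_t}$. Its *ranking regret* is

$$
\mathrm{Reg}_T=\sum_{t=1}^T\langle p_t,c_t\rangle-\min_\pi\sum_{t=1}^T c_t\big(\mathrm{top}_\pi(S_t)\big),
\tag{1}
$$

where $\mathrm{top}_\pi(S)$ is the first element of $S$ in the ranking $\pi$.

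When $|S_t|=2$, the rounds are edges of a graph and a ranking is a matrix of comparisons. With three or more awake actions, the rounds form a hypergraph. This paper concerns the high-order case $|S_t|\le K$.

### 1.1 Ranking Regret as a Computational Task

Running Hedge over all $N!$ rankings gives regret $O(\sqrt{TN\log N})$, and Kleinberg et al. (2010) left open whether this can be done efficiently. For unrestricted awake sets, Kanade and Steinke (2014) showed that an efficient no-regret algorithm would learn DNF formulas. The case $K=2$ is the gambling problem of Abernethy (2010). Hazan, Kale and Shalev-Shwartz (2012) solved it up to logarithms, with regret $O(\sqrt{TN\log^3N})$ in polynomial time.

Other efficient algorithms change the problem. Kanade, McMahan and Bryan (2009) assume stochastic availability. Shayestehmanesh, Azami and Mehta (2019) assume that the awake set only shrinks. Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) allow adversarial awake sets and consider the parameter $K$, but they compete with a multiple of the best ranking's loss.

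For the regret (1) with constant $K\ge3$, one can run a separate copy of Hedge for each awake set. This gives regret $O(N^{K/2}\sqrt T)$, polynomially larger than the statistical rate. We know of no earlier work that locates the efficient rate in this range.

**Problem 1 (Efficient Ranking Regret).** What is the smallest ranking regret attainable in polynomial time when at most $K$ actions are awake?

### 1.2 Regret and High-order Structure

One motivation is the work of Ke and Honorio (2023) on recovering labels from noisy hyperedge parities. They view a hyperedge as a link between two *induced hypervertices*, each holding half of its vertices. They then certify a labeling through the spectrum of a signed operator, and relate that spectrum to cuts by sweeping along a sorted order. We use a similar hypervertex view in online learning, without using any of their theorems.

Larger hypervertices give the Kikuchi matrices of Wein, El Alaoui and Moore (2019); Hastings (2020) gave a related bosonic construction. In offline problems, such matrices trade running time for data. Refutation of $K$-XOR in time $N^{O(\ell)}$ is possible with about $N(N/\ell)^{K/2-1}$ constraints. This holds for random hypergraphs (Raghavendra, Rao and Schramm, 2017; Schmidhuber and Hastings, 2026) and for arbitrary hypergraphs with random signs (Guruswami, Kothari and Manohar, 2022; Hsieh, Kothari and Mohanty, 2023).

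Those arguments see the whole hypergraph in advance and use the independence of its signs. An online learner has neither advantage.

**Problem 2 (Time versus Regret).** How does the best ranking regret decrease as the running time grows from polynomial to exponential?

**Summary of contributions.** Write

$$
D(N,\ell):=\ell\,(N/\ell)^{K/2}=N\,(N/\ell)^{K/2-1}.
$$

- We prove a deterministic spectral inequality for hypergraphs revealed one hyperedge at a time (Theorem 3.8). It needs no expansion, regularity or randomness.
- We obtain ranking regret $2^{O(K)}(\log N)^{K-1/2}\sqrt{D(N,\ell)\,T}$ in time $N^{O(K\ell)}\operatorname{polylog}T$ per round (Theorem 4.3). For $K=2$ this matches Hazan et al. (2012). For constant $K$ and $\ell=N$, it matches Kleinberg et al. (2010) up to logarithms.
- We show that any polynomial improvement in $N$ would beat the conjectured trade-off for noisy $K$-XOR (Theorem 5.2 and Corollary 5.3).

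The upper bounds and the reduction are unconditional. Given the XOR conjecture, they determine the exponents in Problems 1 and 2 for every constant $K\ge3$. We do not determine the logarithmic factors.

## 2 Preliminaries

This section fixes notation and defines the two prediction tasks.

We write $[n]=\{1,\dots,n\}$ and use $\mathbb 1[\cdot]$ for indicators. The point mass on an action $u$ is $\mathbf 1_u$. Norms of vectors are Euclidean. The notation $\tilde O$ hides factors $(\log N)^{O(K)}$ and factors depending only on $K$. Throughout, $K,N,n\ge2$.

### 2.1 Hypergraph and Matrix Definitions

A *hyperedge* is a tuple $e\in[n]^K$. For a set of positions $B\subseteq[K]$, its restriction to $B$ is $e|_B$. A *labeling* is a tuple $x=(x_1,\dots,x_K)$ with each $x_a\in\{\pm1\}^n$. We write

$$
x_B(e):=\prod_{a\in B}x_{a,e_a},\qquad x(e):=x_{[K]}(e).
$$

For a real symmetric matrix $H$, let $\Phi(H):=\ln\operatorname{tr}\exp(H)$. The function $\Phi$ is convex, monotone in the semidefinite order, and at least $\lambda_{\max}(H)$. We also use one consequence of Lieb's concavity theorem.

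**Fact 2.1** (Tropp, 2012, Corollary 3.3)**.** If $H$ is a fixed symmetric matrix and $X$ is a finitely supported random symmetric matrix, then

$$
\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp\big(H+\ln\mathbb E\,e^X\big).
$$

### 2.2 Online Prediction Tasks

**Definition 2.2 (Sleeping Experts with $K$ Awake Actions).**
**Observation:** a nonempty set $S_t\subseteq[N]$ with $|S_t|\le K$.
**Decision:** a distribution $p_t$ on $S_t$.
**Feedback:** a vector $c_t\in[0,1]^{S_t}$.
**Task:** minimize (1).

**Definition 2.3 (Parity Prediction).**
**Observation:** a hyperedge $e_t\in[n]^K$.
**Decision:** a number $z_t\in\mathbb R$.
**Feedback:** a number $g_t\in[-1,1]$.
**Task:** minimize $\max_x\sum_t g_t\big(x(e_t)-z_t\big)$ over at most $T$ rounds.

In both tasks, the adversary may adapt to all decisions made so far. We assume that $T$ is known; doubling removes this assumption at the cost of a constant factor.

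## 3 Hypervertex Operators and an Online Spectral Inequality

This section builds a matrix for each round of parity prediction. Proofs not given here are in Appendix A.

Fix an integer $1\le\ell\le n$. Put $\rho:=n/\ell$ and $D:=D(n,\ell)=\ell\rho^{K/2}$, and assume $T\ge D$. For $j\in[K]$, define

$$
M_j:=\ell\rho^{\min(j,K/2)},\qquad
d_j:=\Big\lceil\frac T{M_j}\Big\rceil,\qquad
\gamma_j:=\frac{\varepsilon M_j}{T\rho^{K/2}},\qquad
\varepsilon:=\frac1{2\cdot48^K}.
$$

For a set $B$, we write $M_B,d_B,\gamma_B$ for the values at $j=|B|$. Note that

$$
M_1=n,\qquad M_j\le D,\qquad d_j\le\frac{2T}{M_j},\qquad \gamma_j\le\frac{\varepsilon\ell}{T}.
\tag{2}
$$

### 3.1 Topology of a Growing Hypergraph

We first group the rounds so that no sub-tuple is used too often within a group. This is an online counterpart of the hypergraph decomposition of Guruswami et al. (2022).

**Definition 3.1 (Types, Buckets and Cells).** A nonempty set $A\subseteq[K]$ is *heavy in round $t$* if at least $d_A$ rounds $s<t$ satisfy $e_s|_A=e_t|_A$. The *type* $A_t$ is an inclusion-maximal heavy set, chosen by a fixed rule. If no set is heavy, put $A_t=\{1\}$.

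The rounds with a common type $A$ and a common restriction to $A$ are cut, in order of arrival, into *buckets* of $d_A$ rounds. The last bucket may be shorter.

For $B\supseteq A$, a *$B$-cell* is a maximal set of rounds in one bucket of type $A$ whose hyperedges agree on $B$. We write $s\sim_Bt$ when $s$ and $t$ lie in the same $B$-cell.

The type, bucket and cells of round $t$ are known as soon as $e_t$ is revealed.

**Lemma 3.2 (Sizes).** There are at most $2M_A$ buckets of type $A$. Every $B$-cell has at most $d_B$ rounds.

*Proof.* Rounds of type $A$ have at most $M_A$ distinct restrictions to $A$. For $A=\{1\}$ this holds because $M_1=n$. Otherwise each such restriction occurs at least $d_A$ times, so there are at most $T/d_A\le M_A$ of them. Each restriction has at most one incomplete bucket, and there are at most $T/d_A\le M_A$ complete buckets.

If $B=A$, a $B$-cell is a bucket. If $B\supsetneq A$, then $B$ is not heavy in the last round of the cell, so fewer than $d_B$ rounds of the cell precede it. ∎

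For $B\supseteq A_t$, the fraction of the cell's capacity that is still unused is

$$
\omega_t(B):=1-\frac{|\{s<t:s\sim_Bt\}|}{d_B}\in(0,1].
$$

The remaining quantities depend on a labeling $x$ and appear only in the analysis. Put $h_t:=g_tx(e_t)$. For $A_t\subseteq B\subseteq C\subseteq[K]$, define

$$
\sigma_t(B):=\sum_{s<t,\ s\sim_Bt}h_s,\qquad
\Delta_t(B):=h_t^2+2h_t\sigma_t(B),\qquad
F_t(B,C):=\sum_{\mathcal C}\Big(\sum_{s\in\mathcal C,\ s<t}h_s\Big)^2.
$$

In the last sum, $\mathcal C$ ranges over the $C$-cells inside the $B$-cell of $t$. The quantity $\Delta_t(B)$ is the change in the squared sum of that $B$-cell during round $t$.

**Lemma 3.3 (Cell Energy).** For every $B$-cell $\mathcal B$ and every $C\supseteq B$,

$$
\sum_{t\in\mathcal B}\omega_t(B)\,\Delta_t(C)\ \ge\ \frac1{d_B}\sum_{t\in\mathcal B}F_t(B,C).
$$

*Proof.* Let $\mathcal B=\{t_1<\dots<t_m\}$ and $d=d_B\ge m$. Let $q_r\ge0$ be the total of the squared sums of its $C$-cells after round $t_r$, with $q_0=0$. Then $F_{t_r}(B,C)=q_{r-1}$ and $\Delta_{t_r}(C)=q_r-q_{r-1}$. Summation by parts gives

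$$
\sum_{r=1}^m(d-r+1)(q_r-q_{r-1})=\sum_{r=1}^{m}q_{r-1}+(d-m+1)q_m\ \ge\ \sum_{r=1}^mq_{r-1}.
$$

Divide by $d$. ∎

### 3.2 Signed Hypervertex Operators

**Definition 3.4 (Hypervertices).** A *hypervertex* is a tuple in $\{0,1,\dots,n\}^\ell$, where $0$ marks an empty slot. Let $f_0,\dots,f_n$ be the standard basis of $\mathbb R^{n+1}$. The space $\mathcal H:=(\mathbb R^{n+1})^{\otimes\ell}$ has one coordinate per hypervertex.

For $v\in[n]$, let $E_v:=2\sqrt n\,f_0f_v^\top$, and let $E_v^{(r)}$ act as $E_v$ on slot $r$. Define

$$
P_v:=\frac1\ell\sum_{r=1}^\ell E_v^{(r)}.
$$

Thus $P_v$ erases $v$ from a slot, and $P_v^\top$ writes $v$ into an empty slot. To $y\in\{\pm1\}^n$ we associate the unit vectors

$$
\varphi_y:=\frac1{\sqrt2}\Big(f_0+\frac1{\sqrt n}\sum_vy_vf_v\Big),\qquad\psi_y:=\varphi_y^{\otimes\ell}.
$$

**Lemma 3.5 (Moments).** For $v,w\in[n]$,

$$
\begin{aligned}
\langle\psi_y,P_v\psi_y\rangle&=y_v,\\
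\langle P_v\psi_y,P_w\psi_y\rangle&=y_vy_w\,(1+1/\ell),\\
\langle P_v^\top\psi_y,P_w^\top\psi_y\rangle&=y_vy_w\,\big(1-1/\ell+2\rho\,\mathbb 1[v=w]\big).
\end{aligned}
$$

*Proof.* We have $E_v\varphi_y=\sqrt2\,y_vf_0$ and $E_v^\top\varphi_y=\sqrt{2n}\,f_v$. Hence $\langle\varphi_y,E_v\varphi_y\rangle=y_v$, which proves the first identity.

The other two inner products are averages over $\ell^2$ pairs of slots. A pair of distinct slots contributes $y_vy_w$. A pair of equal slots contributes $2y_vy_w$ in the second identity and $2n\,\mathbb 1[v=w]$ in the third. ∎

**Definition 3.6 (Signed Cell Operators).** For disjoint $U,V\subseteq[K]$ and a hyperedge $e$, define $O_{U,V}(e)$ on $\mathcal H^{\otimes K}$ as a tensor product. Its factor $a$ is $P_{e_a}^\top$ if $a\in U$, is $P_{e_a}$ if $a\in V$, and is the identity otherwise.

For each nonempty $B$, fix a partition $[K]\setminus B=U\cup V$ with $|U|,|V|\le K/2$. For $B\supseteq A_t$, put

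$$
W_t^B:=O_{U,V}(e_t)\otimes\sum_{s<t,\ s\sim_Bt}g_s\,O_{V,U}(e_s),\qquad
Z_t^B:=\tfrac12\big(W_t^B+(W_t^B)^\top\big).
$$

These matrices have dimension $(n+1)^{2K\ell}$. For a labeling $x$, let $\psi_x:=\psi_{x_1}\otimes\dots\otimes\psi_{x_K}$ and $\Psi_x:=\psi_x\otimes\psi_x$.

**Lemma 3.7 (Mean and Second Moment).** For every labeling $x$ and every $B\supseteq A_t$,

$$
\langle\Psi_x,Z_t^B\Psi_x\rangle=x(e_t)\,\sigma_t(B),\qquad
\|Z_t^B\Psi_x\|^2\le6^K\rho^{K/2}\sum_{C\supseteq B}\frac{M_C}{M_B}\,F_t(B,C).
$$

### 3.3 Online Spectral Inequality

We combine the cell operators of a round into one matrix:

$$
Z_t:=2\gamma_{A_t}Z_t^{A_t}+2\sum_{A_t\subseteq B\subseteq C}\gamma_C\,\omega_t(B)\,Z_t^C.
\tag{3}
$$

It depends only on $e_1,\dots,e_t$ and $g_1,\dots,g_{t-1}$. Let

$$
H_0:=0,\qquad H_t:=H_{t-1}+g_tZ_t-\tfrac12Z_t^2.
$$

For a bucket $\mathcal A$ of type $A$, write $\gamma_{\mathcal A}:=\gamma_A$.

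**Theorem 3.8 (Online Spectral Inequality).** For all hyperedges $e_1,\dots,e_T$, all $g_1,\dots,g_T\in[-1,1]$, and every labeling $x$,

$$
\lambda_{\max}(H_T)\ \ge\ \sum_{\text{buckets }\mathcal A}\gamma_{\mathcal A}\Big(\sum_{t\in\mathcal A}g_t\,x(e_t)\Big)^2-\ell.
$$

**Remark 3.9.** Each part of the construction has a specific role.

- A hyperedge of odd order cannot be halved. Two hyperedges of one cell can be halved jointly, since $W_t^B$ writes as many vertices as it erases. This pairing is the Cauchy–Schwarz device of offline refutation (Coja-Oghlan, Goerdt and Lanka, 2007).
- The correction $-\frac12Z_t^2$ lets a learner control $H_t$ for adversarial signs. We pay for it only in the direction $\Psi_x$, so hypervertices of large degree need no pruning.
- That payment consists of the energies $F_t(B,C)$. The second term of (3) earns them back through Lemma 3.3. This preserves cancellation inside the cells and leads to the rate $\sqrt T$.

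## 4 Competing with the Best Ranking

The algorithm has two stages. The first predicts parities with unconstrained real numbers. The second turns these numbers into a distribution on the awake actions.

### 4.1 Stage One: Predicting Parities

We use the trace-exponential potential in the manner of Foster, Rakhlin and Sridharan (2018). Let

$$
\Lambda:=3K\ell\ln(n+1),\qquad \eta:=\sqrt{\frac{96^K\,TD}{\ell\Lambda}}.
$$

After seeing $e_t$, form $Z_t$ and predict $z_t:=\eta\zeta_t$, where

$$
\zeta_t:=\tfrac12\Big[\Phi\big(H_{t-1}+Z_t-\tfrac12Z_t^2\big)-\Phi\big(H_{t-1}-Z_t-\tfrac12Z_t^2\big)\Big].
\tag{4}
$$

If $T<D$, predict $z_t=0$ instead. The following guarantee is proved in Appendix B.

**Theorem 4.1 (Parity Prediction).** For every sequence of at most $T$ rounds and every labeling $x$,

$$
\sum_tg_t\big(x(e_t)-z_t\big)\le25^K\sqrt{D(n,\ell)\,T\ln(n+1)}.
$$

The predictor uses $n^{O(K\ell)}\operatorname{polylog}T$ arithmetic operations per round.

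### 4.2 Stage Two: From Parities to Actions

We next express a ranking through parities by cutting its sorted order at dyadic thresholds. For one comparison, this is the usual dyadic decomposition of a triangular matrix, also used by Hazan et al. (2012).

**Lemma 4.2 (Dyadic Sweep).** Let $m=\lceil\log_2n\rceil$, and let $\pi:[n]\to\{0,\dots,n-1\}$ be a bijection. Let $(a_1,b_1),\dots,(a_r,b_r)$ be pairs of distinct positions in $[K]$. There is a random labeling $x$ such that, for every hyperedge $e$,

$$
\prod_{i=1}^r\mathbb 1\big[\pi(e_{a_i})<\pi(e_{b_i})\big]=m^r\,\mathbb E\,x(e).
$$

*Proof.* Write each rank with $m$ bits, most significant first. Choose $j\in[m]$ uniformly, and give every binary string of length $j-1$ an independent uniform sign. Let $\xi_u$ be the sign of the first $j-1$ bits of $\pi(u)$.

Set $y_u=\xi_u$ if bit $j$ of $\pi(u)$ is $0$, and set $y'_u=\xi_u$ if that bit is $1$. Fill all other entries of $y$ and $y'$ with fresh independent uniform signs.

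Given $j$, the expectation of $y_uy'_v$ is $1$ if the two ranks first differ at bit $j$ and $\pi(u)<\pi(v)$. Otherwise it is $0$. Therefore $m\,\mathbb E[y_uy'_v]=\mathbb 1[\pi(u)<\pi(v)]$.

Take an independent copy of $(y,y')$ for each pair $(a_i,b_i)$. Attach $y$ to position $a_i$ and $y'$ to position $b_i$. Let $x_a$ be the entrywise product of the vectors attached to position $a$. Independence gives the claim. ∎

Now put $n:=N+1$ and $\beta:=\lceil\log_2n\rceil^{K-1}$. The action $N+1$ is a placeholder that every ranking puts last. For $u\in S$, let $e(S,u)$ be the hyperedge listing $u$, then the rest of $S$ in increasing order, then copies of the placeholder.

The algorithm runs $K$ copies of the stage-one predictor. Round $t$ proceeds as follows.

1. For $i\le|S_t|$, give $e(S_t,u)$ to copy $i$, where $u$ is the $i$-th awake action. Let $s_t(u)$ be $\beta$ times its prediction.
2. Play the Euclidean projection $p_t$ of $s_t$ onto the simplex on $S_t$.
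3. Observe $c_t$. Let $w_t$ be the unit vector in the direction $s_t-p_t$, or $0$ if $s_t=p_t$. Set
$$
g_t:=-\frac{c_t+\|c_t\|\,w_t}{1+\sqrt K}\in[-1,1]^{S_t}.
$$
4. Return $g_t(u)$ to the copy that handled $u$.

Steps 2 and 3 follow the constraint-set reduction of Cutkosky and Orabona (2018).

**Theorem 4.3 (Ranking Regret).** For every $K\ge2$ and $1\le\ell\le N$, this deterministic algorithm satisfies

$$
\mathrm{Reg}_T\le2^{O(K)}(\log N)^{K-1/2}\sqrt{T\,N\,(N/\ell)^{K/2-1}}
$$

against every adaptive adversary. It uses $N^{O(K\ell)}\operatorname{polylog}T$ arithmetic operations per round.

*Proof.* Fix a ranking $\pi$, and let $q_t:=\mathbf 1_{\mathrm{top}_\pi(S_t)}$. The projection satisfies $\langle w_t,p_t-q_t\rangle\ge0$. Also $\langle w_t,s_t-p_t\rangle=\|s_t-p_t\|$. Hence

$$
\begin{aligned}
(1+\sqrt K)\langle g_t,q_t-s_t\rangle
&\ge\langle c_t,p_t-q_t\rangle+\langle c_t,s_t-p_t\rangle+\|c_t\|\,\|s_t-p_t\|\\
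&\ge\langle c_t,p_t-q_t\rangle.
\end{aligned}
\tag{5}
$$

Apply Lemma 4.2 to the pairs $(1,2),\dots,(1,K)$. It gives one random labeling with $q_t(u)=\beta\,\mathbb E\,x(e(S_t,u))$ for all $t$ and all $u\in S_t$.

Theorem 4.1 holds for every labeling, so we may average it over this one. Summing over the $K$ copies gives

$$
\sum_t\langle g_t,q_t-s_t\rangle\le K\beta\,25^K\sqrt{D(N+1,\ell)\,T\ln(N+2)}.
$$

Combine this with (5) and $D(N+1,\ell)\le2^{K/2}D(N,\ell)$. The running time follows from Theorem 4.1. ∎

**Remark 4.4.** For even $K$ and $\ell=1$, stage one could instead halve each hyperedge and call a matrix predictor (Hazan et al., 2012; Christiano, 2014). For odd $K$, that shortcut loses a factor $N^{1/4}$ in the regret. Theorem 3.8 removes this loss and supplies all the higher levels.

## 5 Optimality and Examples

In this section $K$ is a constant. We first show that the bound is conditionally tight, and then give some special cases.

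### 5.1 A Matching Lower Bound

In *noisy $K$-XOR*, we observe $T$ independent samples $(v_1,\dots,v_K,b)$. The indices form a uniform tuple of distinct elements of $[n]$. Under the *null* distribution, $b$ is an independent uniform sign. Under the *planted* distribution, a uniform $y\in\{\pm1\}^n$ is drawn once, and $b=\xi\prod_ay_{v_a}$, where $\xi$ is a fresh sign of mean $\delta$. The *advantage* of a test is its acceptance probability under the planted distribution minus that under the null.

**Conjecture 5.1 (Hardness of Noisy XOR).** Fix $K\ge3$, $\alpha\in[0,1)$, $\tau\ge0$ and $\nu>0$. Let $\ell=\lceil n^\alpha\rceil$ and $\delta=n^{-\tau}/2$. If $\delta^2T\le n^{-\nu}D(n,\ell)$, then every randomized test running in time $n^{O(\ell)}$ has advantage $o(1)$.

The conjecture says that the known trade-off admits no polynomial improvement. For evidence, see the sum-of-squares lower bounds of Kothari, Mori, O'Donnell and Witmer (2017) and the low-degree analysis of Mao (2026).

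Our reduction follows the approach of Feige (2002) and of Daniely, Linial and Shalev-Shwartz (2013). Its proof is in Appendix C.

**Theorem 5.2 (Reduction).** Let $N=2Kn$. Suppose a possibly randomized learner has expected ranking regret at most $R$ on every fixed sequence of $T$ rounds with $K$ awake actions and losses in $\{0,1\}$. If

$$
\delta T\ge2^{K+1}R\qquad\text{and}\qquad\delta^2T\ge8^{K+3},
$$

then one run of the learner, with polynomial overhead, tests noisy $K$-XOR with advantage at least $2^{-K-2}$.

**Corollary 5.3 (Optimal Exponent).** Assume Conjecture 5.1. Fix $K\ge3$, $\alpha\in[0,1)$, $\nu>0$ and $\theta\ge\theta_0:=\alpha+(1-\alpha)K/2$. Let $\ell=\lceil N^\alpha\rceil$ and $T=\lceil N^\theta\rceil$. No learner using time $N^{O(\ell)}$ per round guarantees expected regret at most $N^{-\nu}\sqrt{D(N,\ell)\,T}$ for all large $N$.

*Proof.* We may assume $\nu<1$. Take $N=2Kn$ and $\tau=(\theta-\theta_0+\nu)/2$. Both $D(N,\ell)$ and $D(n,\lceil n^\alpha\rceil)$ are $\Theta(n^{\theta_0})$, and $\theta_0\ge1$. We have

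$$
\delta^2T=\Theta(n^{\theta_0-\nu}),\qquad
\delta T=\Theta\Big(n^{-\nu/2}\sqrt{D(N,\ell)\,T}\Big).
$$

Such a learner would therefore meet both conditions of Theorem 5.2 for large $n$. This contradicts Conjecture 5.1 with $\nu/2$ in place of $\nu$. ∎

The restriction $\theta\ge\theta_0$ excludes only horizons at which Theorem 4.3 is trivial.

### 5.2 Examples

The table lists the regret of Theorem 4.3, omitting logarithms. Under Conjecture 5.1, the exponents in both rows are optimal.

| Time per round | $K=3$ | $K=4$ | General $K$ |
|---|---|---|---|
| $\operatorname{poly}(N)$ | $N^{3/4}\sqrt T$ | $N\sqrt T$ | $N^{K/4}\sqrt T$ |
| $2^{O(N^\alpha\log N)}$ | $N^{(3-\alpha)/4}\sqrt T$ | $N^{1-\alpha/2}\sqrt T$ | $N^{\alpha/2+(1-\alpha)K/4}\sqrt T$ |

The learner can also predict the complete outcome of a race.

**Corollary 5.4 (Ordering the Awake Actions).** Suppose that each round presents $K$ actions, the learner chooses a distribution on their orders, and the adversary reveals a loss in $[0,1]$ for every order. Regret $\tilde O(\sqrt{D(N,\ell)\,T})$ against the best global ranking is attainable in the time of Theorem 4.3.

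*Proof.* Encode each order as the hyperedge that lists it. Repeat the proof of Theorem 4.3 with $K!$ copies, the normalization $1+\sqrt{K!}$, and the pairs $(1,2),(2,3),\dots,(K-1,K)$ in Lemma 4.2. ∎

Finally, the block-sampling method of Awerbuch and Kleinberg (2008) extends the result to bandit feedback.

**Corollary 5.5 (Sleeping Bandits).** Suppose that only the loss of the played action is observed. Against an oblivious adversary, expected ranking regret $\tilde O\big(D(N,\ell)^{1/3}T^{2/3}\big)$ is attainable in the same time.

*Proof.* Let $D=D(N,\ell)$. We may assume $T\ge D$. Use blocks of $L=\lceil(T/D)^{1/3}\rceil$ rounds. Within a block, freeze the learner of Theorem 4.3, and let $p(S)$ be the distribution it would play on $S$.

Choose a uniform round $\tau$ of the block and a uniform $i\in[K]$. If $S_\tau$ has an $i$-th action $u$, play it in round $\tau$ and set $\hat c=c_\tau(u)\mathbf 1_u$. Otherwise play arbitrarily and set $\hat c=0$. In all other rounds, sample from $p(S_t)$. At the end of the block, feed $(S_\tau,\hat c)$ to the learner.

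For a fixed ranking, with $q_t$ as before, and conditionally on earlier blocks,

$$
\mathbb E\,\langle p(S_\tau)-q_\tau,\hat c\rangle=\frac1{KL}\sum_{t\in\text{block}}\langle p(S_t)-q_t,c_t\rangle.
$$

The sampled rounds and an incomplete last block cost at most $T/L+L$. The expected regret is thus at most $KL\cdot\tilde O(\sqrt{DT/L})+T/L+L$, which gives the claim. ∎

We do not claim that the exponent $2/3$ is optimal.

## Appendix A. Proofs for the Hypervertex Operators and the Spectral Inequality

### Proof of Lemma 3.7

Let $U,V$ be the partition of $[K]\setminus B$. If $s\sim_Bs'$, then $e_s$ and $e_{s'}$ agree on $B$. Therefore

$$
x_{U\cup V}(e_s)\,x_{U\cup V}(e_{s'})=x(e_s)\,x(e_{s'}).
\tag{6}
$$

By Lemma 3.5, the quadratic forms of $O_{U,V}(e)$ and $O_{V,U}(e)$ at $\psi_x$ both equal $x_{U\cup V}(e)$. Together with (6), this gives

$$
\langle\Psi_x,Z_t^B\Psi_x\rangle=\langle\Psi_x,W_t^B\Psi_x\rangle=x(e_t)\,\sigma_t(B).
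$$

For the second claim, note that $\|W_t^B\Psi_x\|^2$ is the product of the squared norms of its two tensor factors. By Lemma 3.5 and $\rho\ge1$, the first satisfies

$$
\|O_{U,V}(e_t)\psi_x\|^2\le(3\rho)^{|U|}\,2^{|V|}.
$$

In the second, let $s,s'$ range over the earlier rounds of the $B$-cell of $t$. Lemma 3.5 and (6) give

$$
\begin{aligned}
\Big\|\sum_sg_sO_{V,U}(e_s)\psi_x\Big\|^2
&=(1+1/\ell)^{|U|}\sum_{s,s'}h_sh_{s'}\prod_{a\in V}\Big(1-\tfrac1\ell+2\rho\,\mathbb 1[e_{s,a}=e_{s',a}]\Big)\\
&=(1+1/\ell)^{|U|}\sum_{V'\subseteq V}(1-1/\ell)^{|V\setminus V'|}(2\rho)^{|V'|}F_t(B,B\cup V')\\
&\le2^{|U|}\sum_{V'\subseteq V}(2\rho)^{|V'|}F_t(B,B\cup V').
\end{aligned}
$$

Multiplying the two bounds,

$$
\|W_t^B\Psi_x\|^2\le6^K\sum_{V'\subseteq V}\rho^{|U|+|V'|}F_t(B,B\cup V').
\tag{7}
$$

Put $C=B\cup V'$. We claim that $\rho^{|U|+|V'|}\le\rho^{K/2}M_C/M_B$. It suffices to check

$$
|U|+|V'|+\min(|B|,K/2)\le K/2+\min(|C|,K/2).
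$$

The left side is at most $|U|+|C|$. This is at most $K/2+|C|$ because $|U|\le K/2$. It is also at most $K$ because $U$ and $C$ are disjoint. The claim follows.

Thus (7) gives the bound of the lemma for $\|W_t^B\Psi_x\|^2$. Transposing $W_t^B$ exchanges $U$ and $V$, so the same bound holds for $\|(W_t^B)^\top\Psi_x\|^2$. Convexity of the squared norm gives it for $Z_t^B$. ∎

### Proof of Theorem 3.8

Fix $x$ and write $\Psi=\Psi_x$. Since $\Psi$ is a unit vector,

$$
\lambda_{\max}(H_T)\ge\sum_tg_t\langle\Psi,Z_t\Psi\rangle-\frac12\sum_t\|Z_t\Psi\|^2.
\tag{8}
$$

We compare both sums with the nonnegative quantity

$$
\mathcal E:=\sum_t\ \sum_{A_t\subseteq B\subseteq C}\frac{\gamma_C}{d_B}\,F_t(B,C).
$$

**The first sum.** Lemma 3.7 gives

$$
2g_t\langle\Psi,Z_t^C\Psi\rangle=2h_t\sigma_t(C)\ge\Delta_t(C)-1.
$$

There are at most $3^{K-1}$ pairs $(B,C)$ in (3). By (2), the terms $-1$ contribute a total of at most $T(1+3^{K-1})\,\varepsilon\ell/T\le\ell$ in absolute value. Hence

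$$
\sum_tg_t\langle\Psi,Z_t\Psi\rangle\ge\sum_t\gamma_{A_t}\Delta_t(A_t)+\sum_t\sum_{A_t\subseteq B\subseteq C}\gamma_C\,\omega_t(B)\Delta_t(C)-\ell.
$$

The first term telescopes within each bucket. In the second, fix the type and the pair $(B,C)$, group the rounds into $B$-cells, and apply Lemma 3.3. We obtain

$$
\sum_tg_t\langle\Psi,Z_t\Psi\rangle\ge\sum_{\mathcal A}\gamma_{\mathcal A}\Big(\sum_{t\in\mathcal A}h_t\Big)^2+\mathcal E-\ell.
\tag{9}
$$

**The second sum.** Collect the terms of (3) by operator. At most $2^{K-1}$ operators $Z_t^B$ occur. The coefficient of $Z_t^B$ is nonnegative and at most $2\gamma_B(1+2^{K-1})\le2^{K+1}\gamma_B$. By Cauchy–Schwarz and Lemma 3.7,

$$
\begin{aligned}
\frac12\|Z_t\Psi\|^2
&\le\frac12\cdot2^{K-1}\cdot4^{K+1}\sum_{B\supseteq A_t}\gamma_B^2\,\|Z_t^B\Psi\|^2\\
&\le48^K\sum_{A_t\subseteq B\subseteq C}\gamma_B^2\,\rho^{K/2}\frac{M_C}{M_B}\,F_t(B,C).
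\end{aligned}
$$

The definition of $\gamma$ and (2) give

$$
\gamma_B^2\,\rho^{K/2}\frac{M_C}{M_B}=\gamma_C\,\frac{\varepsilon M_B}{T}\le2\varepsilon\,\frac{\gamma_C}{d_B}.
$$

Since $2\varepsilon\cdot48^K=1$, it follows that

$$
\frac12\sum_t\|Z_t\Psi\|^2\le\mathcal E.
\tag{10}
$$

Substituting (9) and (10) into (8) cancels $\mathcal E$ and proves the theorem. ∎

## Appendix B. Proof of the Parity Prediction Bound

### Proof of Theorem 4.1

If $T<D$, predicting zero gives regret at most $T\le\sqrt{DT}$. So assume $T\ge D$. By appending rounds with $g_t=0$, we may also assume that there are exactly $T$ rounds.

**The potential.** Let $\phi_t(g):=\Phi(H_{t-1}+gZ_t-\frac12Z_t^2)$, and let $\xi$ be a uniform sign. The scalar inequality $\ln\cosh z\le z^2/2$ gives $\ln\mathbb E\,e^{\xi Z_t}\preceq\frac12Z_t^2$. By Jensen's inequality, Fact 2.1 and monotonicity of $\Phi$,

$$
\frac{\phi_t(1)+\phi_t(-1)}2\le\ln\mathbb E\operatorname{tr}\exp\big(H_{t-1}-\tfrac12Z_t^2+\xi Z_t\big)\le\Phi(H_{t-1}).
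$$

The function $\phi_t$ is convex. Therefore, for every $g_t\in[-1,1]$,

$$
\Phi(H_t)=\phi_t(g_t)\le\frac{1+g_t}2\phi_t(1)+\frac{1-g_t}2\phi_t(-1)\le\Phi(H_{t-1})+g_t\zeta_t.
$$

Now $\Phi(H_0)=2K\ell\ln(n+1)$ and $\Phi(H_T)\ge\lambda_{\max}(H_T)$. Summing over $t$ and applying Theorem 3.8,

$$
\sum_{\mathcal A}\gamma_{\mathcal A}\Big(\sum_{t\in\mathcal A}h_t\Big)^2\le\sum_tg_t\zeta_t+\Lambda.
\tag{11}
$$

In fact $\Lambda\ge2K\ell\ln(n+1)+\ell+1$. So (11) remains valid when each $\zeta_t$ is computed with additive error at most $1/T$.

**The regret.** By Lemma 3.2,

$$
\sum_{\mathcal A}\frac1{\gamma_{\mathcal A}}\le\sum_{\emptyset\ne A\subseteq[K]}2M_A\,\frac{T\rho^{K/2}}{\varepsilon M_A}\le\frac{4\cdot96^K\,TD}{\ell}.
$$

Apply $u\le\eta\gamma u^2+1/(4\eta\gamma)$ to the sum of each bucket. With (11), this gives

$$
\sum_tg_tx(e_t)\le\sum_tg_tz_t+\eta\Lambda+\frac{96^K\,TD}{\ell\eta}.
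$$

For our choice of $\eta$, the last two terms add up to

$$
\sqrt{12K\cdot96^K\,DT\ln(n+1)}.
$$

The claimed bound follows from $12K\cdot96^K\le625^K$ for $K\ge2$.

**The running time.** The predictor stores $H_t$ and the number of occurrences of each sub-tuple. For each current bucket, it also stores the count and total feedback of each hyperedge. These data determine $Z_t$.

All matrices have dimension $(n+1)^{2K\ell}$, and their entries are bounded by a polynomial in $T$ and $n^K$. The function $\Phi$ changes by at most $\epsilon$ when every eigenvalue changes by at most $\epsilon$. Thus (4) can be evaluated to accuracy $1/T$ by two symmetric eigenvalue computations, using $n^{O(K\ell)}\operatorname{polylog}T$ operations. ∎

## Appendix C. Proof of the Lower Bound

### Proof of Theorem 5.2

**The rounds.** The actions are the triples $(a,v,s)\in[K]\times[n]\times\{\pm1\}$. Given a sample $(v_1,\dots,v_K,b)$, draw independent uniform signs $s_1,\dots,s_K$. Wake the $K$ actions $(a,v_a,s_a)$, and put $w:=b\prod_as_a$. The action in position $K$ has loss $(1-w)/2$. Every other awake action has loss $(1+w)/2$.

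Let $r_t$ be the probability that the learner assigns to position $K$ in round $t$. Its total gain over loss $1/2$ is

$$
G:=\sum_t\Big(\frac12-\langle p_t,c_t\rangle\Big)=\sum_tw_t\Big(r_t-\frac12\Big).
$$

Put $\mu:=2^{-K-1}\delta T$. The test accepts when $G\ge\mu/4$. The second hypothesis of the theorem gives $4T/\mu^2\le2^{-K-5}$.

**The null distribution.** Here $w_t$ is a uniform sign independent of $r_t$ and of the past. Thus $G$ has mean zero and variance at most $T/4$. By Chebyshev's inequality, the test accepts with probability at most $4T/\mu^2\le2^{-K-5}$.

**The planted distribution.** Call $(a,v,s)$ *true* if $s=y_v$, and *false* otherwise. Rank the actions in four groups, from best to worst:

1. false actions in positions $1,\dots,K-1$;
2. true actions in position $K$;
3. true actions in positions $1,\dots,K-1$;
4. false actions in position $K$.

This ranking selects position $K$ exactly when all $K$ awake actions are true. That event has probability $2^{-K}$, and conditionally on it $w$ has mean $\delta$. Unconditionally, $w$ has mean zero. The ranking therefore has expected gain $2^{-K}\delta$ per round.

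The sequence of rounds is generated independently of the learner. Its regret guarantee gives

$$
\mathbb E\,G\ge2^{-K}\delta T-R\ge\mu.
$$

Let $\chi_t:=\prod_as_ay_{v_a}$ in round $t$, so that $w_t=\xi_t\chi_t$. Write $G=G'+G''$, where

$$
G':=\sum_t\delta\,\chi_t\Big(r_t-\frac12\Big),\qquad
G'':=\sum_t(\xi_t-\delta)\,\chi_t\Big(r_t-\frac12\Big).
$$

The term $G''$ is a martingale sum of mean zero and variance at most $T/4$. Hence $\Pr[|G''|\ge\mu/4]\le2^{-K-5}$.

We also have $\mathbb E\,G'\ge\mu$ and $G'\le\delta T/2$. Consequently

$$
\Pr[G'\ge\mu/2]\ge\frac{\mu/2}{\delta T/2}=2^{-K-1}.
$$

The test therefore accepts with probability at least $2^{-K-1}-2^{-K-5}$. Its advantage is at least $2^{-K-1}-2\cdot2^{-K-5}\ge2^{-K-2}$. ∎
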